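# When Does Full Kernel Matrix Transfer Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge distillation can pass the pairwise similarities of a teacher to a student. To avoid a matrix of quadratic size, the KDA algorithm of Qian, Li and Hu matches only the similarities between examples and class centers. The student's centers are frozen during an epoch and recomputed afterwards. In this work, we ask whether this alternation converges, and we study gradient flow on the KDA loss for a student with a fixed tangent kernel. The answer is governed by an angle $\alpha$ that measures the teacher's within-class variation. The transfer is locally stable when an explicit condition number is below $\cot^2(\alpha/2)$, and this threshold is sharp at every epoch length. For every teacher with $\alpha>0$, there is a linear student that can represent the teacher exactly and yet fails to match it, for every epoch length and almost every initialization. In contrast, unconstrained features converge globally, and a student of small width $d$ learns exactly the rank-$d$ Nyström approximation. Finally, we give landmark points with the same target kernel that are locally stable for every positive definite tangent kernel.

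## 1 Introduction

A small network often learns better when a large one guides it. In knowledge distillation (KD), the guidance may be the teacher's predictions [1] or the similarities it assigns to pairs of examples [2]. The latter form an $n\times n$ kernel matrix, which is too large to match directly.

Qian, Li and Hu [3] address this with the Nyström method. Their algorithm, KDA, takes the $L$ class centers of each network as landmark points and matches the two $n\times L$ matrices of similarities to these points. Their analysis bounds the difference between the full matrices in terms of the difference between the partial ones. It does not address whether the algorithm drives the latter to zero.

This is not automatic, because the student's landmark points depend on the student. An epoch decreases the loss for the old landmark points, and recomputing them can increase it again. In this work, we determine when this feedback is stable. Our contributions are as follows.

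- We prove that KDA is locally stable when $\kappa_\tau<\cot^2(\alpha/2)$ (Theorem 1). Here $\tan^2\alpha$ is the teacher's largest ratio of within-class to between-class scatter. The number $\kappa_\tau$ is explicit and tends to the condition number of the student's tangent kernel as the epoch length $\tau$ tends to zero.
- We show that the threshold is sharp for every $\tau$. Moreover, every teacher with $\alpha>0$ has a student that fails at all epoch lengths from almost every initialization (Theorem 2). Thus KDA is stable for all students if and only if $\alpha=0$.
- For unconstrained features, we prove global convergence at every finite epoch length and identify the limit (Theorem 3).
- We construct landmark points that remove the instability while keeping the cost linear in $n$ (Corollary 1).

## 2 Related Work

### 2.1 Knowledge distillation

The dynamics of distillation have been analyzed for linear students [4] and in the kernel regime [5]. In those works the student descends a fixed objective. We know of no convergence analysis for distillation with recomputed landmark points.

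The closest results concern other methods that freeze part of the loss. Target networks can destabilize temporal difference learning [6]. In self-supervised learning, [7] studies stop-gradient dynamics for linear networks, and [8] classifies the stable equilibria of such a flow for unconstrained encoders. In KDA the target is fixed and attainable, and the frozen quantity is one factor of the student's own Gram matrix. Our results show that the unconstrained model can be globally convergent while a linear student with the same expressive power is unstable.

The quantity $\tan^2\alpha$ is an uncentered, spectral norm version of the variability measure in neural collapse [9]. The constant $\cot^2(\alpha/2)$ is familiar from the Kantorovich and Wielandt inequalities [10], and part (a) of Lemma 2 is a form of them. Our stability proof uses a homotopy and a frequency-dependent multiplier, a standard scheme in robust control [11]. The new ingredient is part (b) of Lemma 2, which makes this scheme sharp for KDA.

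### 2.2 Nyström method

The Nyström method [12] approximates a kernel matrix by $CW^\dagger C^\top$. Its usual rank-$d$ version is $CW_d^\dagger C^\top$, where $W_d$ is the best rank-$d$ approximation of $W$. Truncating $CW^\dagger C^\top$ itself is a known improvement [13, 14]. In [3], the first truncation is a tool of analysis. We show that it is the limit of the algorithm, and that our landmark points lead to the second.

For unconstrained features, the update of the centers resembles scaled gradient descent [15] and Newton's iteration for the polar factor [16]. The global guarantee of [17] for symmetric factorization uses a small step size in its first phase, and it gives only a weak form of optimality when the factor has smaller rank than the target. Here the step size is a matrix, which need not be small or commute with the error, and we identify the limit in the low-rank case as well.

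## 3 Dynamics of Kernel Matrix Transfer

Consider $n$ examples in $L\ge2$ classes of equal size. Let $P\in\mathbb R^{n\times L}$ contain the normalized class indicators, so that $P^\top P=I$. For features $X\in\mathbb R^{d\times n}$, the columns of $XP$ are the class centers up to a common factor, which only rescales time. Given teacher features $X_{\mathcal T}$, put
$$K_{\mathcal T}=X_{\mathcal T}^\top X_{\mathcal T},\qquad C=K_{\mathcal T}P,\qquad W=P^\top K_{\mathcal T}P .$$
As in [3], we assume $W\succ0$. The proofs use only $P^\top P=I$. We may therefore rotate the columns of $P$ and assume $W=\operatorname{diag}(w_1,\dots,w_L)$ with $w_1\ge\dots\ge w_L$.

In epoch $t$, the student freezes $D_t=X_tP$ and follows gradient flow on $\frac12\|X^\top D_t-C\|_F^2$ for a time $\tau>0$:
$$\dot X=-D_t(D_t^\top X-C^\top)\Theta,\qquad X(0)=X_t,\qquad X_{t+1}=X(\tau). \tag{3.1}$$
The $n\times n$ matrix $\Theta\succ0$ is the student's tangent kernel [18]. Equation (3.1) is exact for a linear student $X=U\Phi$ with $\Theta=\Phi^\top\Phi$, and such a student can represent any features of width $d$. The case $\Theta=I$ is that of unconstrained features [19]. We write $K_t=X_t^\top X_t$ and $G_t=D_t^\top D_t$.

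We study the KDA loss alone, without cross entropy or weight decay. The smoothed $L_1$ loss of [3] is quadratic near zero, so our statements on local stability and instability also apply to it. Centers accumulated during the epoch, as in the implementation of [3], are discussed after Theorem 2.

### 3.1 One Epoch of Transfer

Define
$$Z=W^{-1}C^\top,\qquad N=Z-P^\top,\qquad \nu=\|N\|_2=\tan\alpha,\qquad \kappa_*=\cot^2(\alpha/2),$$
where $0\le\alpha<\pi/2$, and $\kappa_*=\infty$ if $\alpha=0$. Then $ZP=I$ and $NP=0$, and $\alpha$ is the largest principal angle between the ranges of $C$ and $P$.

Since $Z=(X_{\mathcal T}P)^\dagger X_{\mathcal T}$, we also have $\nu^2=\lambda_{\max}(\Sigma_w\Sigma_b^\dagger)$. Here $\Sigma_b=X_{\mathcal T}PP^\top X_{\mathcal T}^\top$ is the scatter of the centers and $\Sigma_w=X_{\mathcal T}X_{\mathcal T}^\top-\Sigma_b$ is the within-class scatter. So $\alpha=0$ means that the teacher has no within-class variation in the span of its centers.

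The difference between the partial matrices is $Y_t=D_t^\top X_t-C^\top$. It lies in
$$\mathcal V=\{Y\in\mathbb R^{L\times n}: YP\text{ is symmetric}\}.$$
Write $Y_{l:}$ for the $l$-th row of $Y$, and define two operators on $\mathbb R^{L\times n}$ by
$$(\mathcal AY)_{l:}=Y_{l:}A_l,\quad A_l=I-e^{-\tau w_l\Theta};\qquad\quad \mathcal L\eta=\eta+(\eta P)^\top Z .$$
The range of $\mathcal L$ lies in $\mathcal V$.

**Lemma 1.** *There is an analytic map $\Psi:\mathcal V\to\mathcal V$, independent of $d$, such that $Y_{t+1}=\Psi(Y_t)$. It satisfies $\Psi(0)=0$ and $\Psi'(0)=I-\mathcal L\mathcal A$.*

*Proof.* We have $G=W+YP$. During the epoch, the residual $R(s)=D^\top X(s)-C^\top$ solves $\dot R=-GR\Theta$ with $R(0)=Y$. Hence $\Gamma=\int_0^\tau R(s)\Theta\,ds$ is an analytic function of $Y$. The next iterates are
$$X^+=X-D\Gamma,\qquad D^+=D(I-\Gamma P), \tag{3.2}$$
and therefore
$$\Psi(Y)=(I-\Gamma P)^\top(C^\top+Y-G\Gamma)-C^\top .$$
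This lies in $\mathcal V$ for every $Y\in\mathcal V$. To first order in $Y$, we have $W\Gamma=\mathcal AY$ and $\Psi(Y)=Y-W\Gamma-(W\Gamma P)^\top Z$. ∎

We call the transfer *stable* if $\Psi'(0)$ has spectral radius below $1$ on $\mathcal V$, and *unstable* if the spectral radius exceeds $1$.

Suppose $\Psi'(0)Y=\zeta Y$ with $|\zeta|\ge1$. Put $\eta=\mathcal AY$ and $V=(\eta P)^\top$, where $\top$ never conjugates. Then $(\zeta-1)\eta=-\mathcal A(\eta+VZ)$, that is,
$$\eta_{l:}=-V_{l:}Z\,g_\zeta(A_l),\qquad g_\zeta(a)=\frac{a}{\zeta-1+a}. \tag{3.3}$$
Multiplying by $P$ gives
$$(V^\top)_{l:}+V_{l:}F_l(\zeta)=0\quad(1\le l\le L),\qquad F_l(\zeta)=Zg_\zeta(A_l)P. \tag{3.4}$$
If $Y\ne0$, then $V\neq0$ by (3.3).

Conversely, let $V\ne0$ solve (3.4) with $\zeta\ne1$, and define $\eta$ by (3.3). Then $\eta P=V^\top$, and $Y=\mathcal A^{-1}\eta=-\mathcal L\eta/(\zeta-1)$ is an eigenvector in $\mathcal V$ with eigenvalue $\zeta$.

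### 3.2 Stability of Gram Matrix Transfer

The main estimate is the following.

**Lemma 2.** *Let $0\prec A\prec I$. Assume that $A$ and $(I-A)(2I-A)^{-1}$ both have condition number less than $\kappa_*$. Then*

*(a) $y^\top ZA^{-1}Py>0$ for every nonzero $y\in\mathbb R^L$;*

*(b) for $\zeta=e^{2\mathrm i\psi}$ with $0<\psi\le\pi/2$,*
$$\big\|\sin\psi\; Zg_\zeta(A)P+\mathrm i\cos\psi\;I\big\|_2<1 .$$

*Proof.* Let $\xi$ be a positive random variable with values in $[\xi_1,\xi_2]$, where $\kappa=\xi_2/\xi_1<\kappa_*$. Then
$$\operatorname{Var}\xi\le(\xi_2-\mathbb E\xi)(\mathbb E\xi-\xi_1)\le\frac{(\kappa-1)^2}{4\kappa}(\mathbb E\xi)^2 .$$
Since $(\kappa_*-1)/(2\sqrt{\kappa_*})=\cot\alpha$, the standard deviation satisfies
$$\nu\operatorname{sd}(\xi)<\mathbb E\xi. \tag{3.5}$$

Fix a unit vector $y\in\mathbb C^L$. Let $a$ be a random eigenvalue of $A$, with probabilities given by the squared moduli of the coordinates of $Py$ in an orthonormal eigenbasis. For every function $f$,
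$$\|f(A)Py\|^2=\mathbb E|f|^2,\qquad \|(I-PP^\top)f(A)Py\|\le\|(f(A)-\mathbb Ef)Py\|=\operatorname{sd}(f). \tag{3.6}$$
We also have $Z=P^\top+N(I-PP^\top)$. For real $y$, this gives
$$y^\top ZA^{-1}Py\ge\mathbb E[1/a]-\nu\operatorname{sd}(1/a)>0,$$
which is (a).

For (b), set $f=\sin\psi\,g_\zeta+\mathrm i\cos\psi$, $\delta=1-\mathbb E|f|^2$ and $\sigma=\operatorname{sd}(f)$. By (3.6), there is $\lambda\in[0,1]$ with
$$\|Zf(A)Py\|\le\sqrt{1-\delta-\lambda^2\sigma^2}+\nu\lambda\sigma. \tag{3.7}$$
It suffices to prove
$$\delta-2\nu\lambda\sigma+(1+\nu^2)\lambda^2\sigma^2>0\qquad\text{for all }\lambda\in[0,1]. \tag{3.8}$$
Indeed, (3.8) says that $(1-\nu\lambda\sigma)^2>1-\delta-\lambda^2\sigma^2$, and the right side is at least $|\mathbb Ef|^2\ge0$. So $1-\nu\lambda\sigma$ never vanishes on $[0,1]$ and stays positive. The right side of (3.7) is then less than $1$.

Let $u=\sin^2\psi$ and $q(a)=|\zeta-1+a|^2=a^2+4(1-a)u$. Using $\operatorname{Im}g_\zeta(a)=-a\sin2\psi/q(a)$, we compute
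$$1-|f(a)|^2=\frac{4u\,[a(1-u)+(1-a)u]}{q(a)},\qquad |f(a)-f(a')|^2=\frac{4u^2(a-a')^2}{q(a)q(a')}.$$
Let $\mathbb E'$ denote the distribution of $a$ reweighted in proportion to $1/q(a)$. Let $m$ and $s$ be its mean and standard deviation, and put $\bar q(u)=m^2+s^2+4(1-m)u$. Then $\mathbb E[1/q]=1/\mathbb E'q=1/\bar q(u)$. Since $\sigma^2=\frac12\mathbb E|f(a)-f(a')|^2$ for independent $a,a'$, we get
$$\delta=\frac{4u\,[m(1-u)+(1-m)u]}{\bar q(u)},\qquad \sigma=\frac{2us}{\bar q(u)}.$$
Hence the left side of (3.8) equals $4u\Lambda(u)/\bar q(u)$, where
$$\Lambda(u)=m(1-u)+(1-m)u-\nu\lambda s+(1+\nu^2)\lambda^2s^2\,\frac{u}{\bar q(u)} .$$
Now hold $m,s,\lambda$ fixed and let $u$ vary. The function $u/\bar q(u)$ is concave on $[0,1]$, and hence so is $\Lambda$. It remains to check the two endpoints.

At $u=0$, we have $\Lambda(0)=m-\nu\lambda s>0$ by (3.5).

For $u=1$, let $\mathbb E''$ be $\mathbb E'$ reweighted in proportion to $(2-a)^2$. Apply the computation above to $\mathbb E''$ with $\psi=\pi/2$. Then $q(a)=(2-a)^2$, so reweighting by $1/q$ returns $\mathbb E'$. Also $f=-b$, where $b=a/(2-a)\in(0,1)$. Thus $\Lambda(1)$ has the sign of $h(\lambda\sigma_1)$, where
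$$h(x)=\delta_1-2\nu x+(1+\nu^2)x^2,\qquad \delta_1=\mathbb E''(1-b^2),\qquad \sigma_1=\operatorname{sd}''(b).$$
Put $k=\mathbb E''(1-b)<1$. Since $1-b=2(1-a)/(2-a)$, inequality (3.5) gives $k>\nu\sigma_1$. There are two cases.

- If $\sigma_1\le\nu/(1+\nu^2)$, then $h$ decreases on $[0,\sigma_1]$, and $h(\sigma_1)=(1-\nu\sigma_1)^2-(1-k)^2>0$.
- Otherwise, $\delta_1\ge k>\nu\sigma_1\ge\nu^2/(1+\nu^2)$, and $\min h=\delta_1-\nu^2/(1+\nu^2)>0$.

So $\Lambda(1)>0$, which proves (3.8). ∎

Since $(I-A_l)(2I-A_l)^{-1}=(I+e^{\tau w_l\Theta})^{-1}$, the relevant condition number is
$$\kappa_\tau=\max_{1\le l\le L}\ \max\Big\{\operatorname{cond}\big(I-e^{-\tau w_l\Theta}\big),\ \operatorname{cond}\big(I+e^{\tau w_l\Theta}\big)\Big\}.$$

**Theorem 1.** *If $\kappa_\tau<\cot^2(\alpha/2)$, the transfer is stable. Whenever $Y_0$ is sufficiently small, $Y_t\to0$ geometrically and*
$$K_t\to CW^{-1}C^\top+X_0^\top(I-D_0D_0^\dagger)X_0. \tag{3.9}$$

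*Proof.* We first exclude eigenvalues on the unit circle.

Suppose $\zeta=1$, with a real eigenvector $Y$. By (3.4), $V$ is antisymmetric, and by (3.3), $Y_{l:}=-V_{l:}ZA_l^{-1}$. Since $YP$ is symmetric,
$$0=\langle YP,V\rangle=-\sum_lV_{l:}ZA_l^{-1}PV_{l:}^\top .$$
This contradicts Lemma 2(a), because $V\ne0$.

Suppose $|\zeta|=1$ and $\zeta\ne1$. After complex conjugation if necessary, $\zeta=e^{2\mathrm i\psi}$ with $0<\psi\le\pi/2$. Applying Lemma 2(b) to each row of $V$ and using (3.4), we obtain
$$\|-\sin\psi\;V^\top+\mathrm i\cos\psi\;V\|_F<\|V\|_F .$$
However, $\sum_{j,l}V_{jl}\overline{V_{lj}}$ is real, so the cross term on the left vanishes and the two sides are equal. This is a contradiction.

Now replace $Z$ by $P^\top+\rho N$ in the definition of $\mathcal L$, for $0\le\rho\le1$. The space $\mathcal V$ is unchanged and $\kappa_*$ does not decrease. So no eigenvalue meets the unit circle along this path, and it suffices to treat $\rho=0$.

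There $\mathcal L$ is self-adjoint, with eigenvalues in $\{0,1,2\}$ and range $\mathcal V$. Also $0\prec\mathcal A\prec I$. On $\mathcal V$, the operator $\mathcal L\mathcal A$ is similar to $\mathcal L^{1/2}\mathcal A\mathcal L^{1/2}$, whose spectrum lies in $(0,2)$. This proves stability, and local geometric convergence follows.

Finally, $G_t=W+Y_tP$ stays invertible. By (3.2), the range of $D_t$ is constant, and so is the component of $X_t$ orthogonal to it. The other component contributes $(C+Y_t^\top)G_t^{-1}(C^\top+Y_t)$ to $K_t$, which gives (3.9). ∎

As $\tau\to0$, we have $\kappa_\tau\to\operatorname{cond}(\Theta)$. Thus short epochs are stable whenever $\operatorname{cond}(\Theta)<\cot^2(\alpha/2)$, regardless of $n$, $L$, $d$ and the conditioning of $W$.

### 3.3 Failure of Gram Matrix Transfer

We use two standard facts from the study of saddle avoidance [20].

**Lemma 3.** *(a) Suppose that the derivative of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than $1$. Then the points whose forward orbits stay in a sufficiently small neighborhood form a null set.*

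*(b) Null sets have null preimages under a submersion. The same holds for an analytic map between Euclidean spaces whose derivative is onto at some point.*

*Proof.* For (a), split the space into the expanding invariant subspace and its invariant complement, with adapted norms. Take two distinct nearby points whose difference has an expanding part at least as large as its other part. This property persists, and the expanding part grows geometrically, as long as both orbits stay in the neighborhood. So the points that stay forever lie on a Lipschitz graph of positive codimension.

For (b), a submersion is locally a projection. An analytic map as stated is a submersion outside the zero set of a nonzero analytic function, and that set is null. ∎

**Theorem 2.** *Let $\alpha>0$.*

*(i) For every teacher, there are a unit vector $e$ and $\epsilon\in(0,1)$ such that the transfer with $\Theta=I-(1-\epsilon)ee^\top$ is unstable for every $\tau>0$.*

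*(ii) Suppose that $W=wI$ and the two largest singular values of $N$ are equal. For any $0<\theta_-<\theta_+$, there is a $\Theta$ with extreme eigenvalues $\theta_\pm$ such that the transfer is unstable whenever $\kappa_\tau>\cot^2(\alpha/2)$.*

*In both cases, for every width $d$, the set of $X_0$ with $Y_t\to0$ has Lebesgue measure zero.*

*Proof.* **The student.** Take $k=1$ in (i) and $k=2$ in (ii). For $j\le k$, choose orthonormal singular vectors with $Nq_j=\nu r_j$ and $N^\top r_j=\nu q_j$. Then $P^\top q_j=0$, so the vectors
$$e_j=\sin(\alpha/2)\,Pr_j-\cos(\alpha/2)\,q_j$$
are orthonormal. They satisfy $Ze_je_j^\top P=-\beta r_jr_j^\top$, where $\beta=(\sec\alpha-1)/2$. Note that $\kappa_*=(1+\beta)/\beta$.

Let $\Theta=\theta_+I-(\theta_+-\theta_-)\sum_je_je_j^\top$. For any function $\varphi$, with $\varphi_\pm=\varphi(\theta_\pm)$,
$$Z\varphi(\Theta)P=\varphi_+I-\beta(\varphi_--\varphi_+)\sum_{j\le k}r_jr_j^\top. \tag{3.10}$$
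For positive $\varphi$, its eigenvalue on $r_j$ is negative exactly when $\varphi_-/\varphi_+>\kappa_*$.

By (3.10), $F_l(\zeta)$ is symmetric for real $\zeta$. So the left side of (3.4) defines a self-adjoint operator on $\mathbb R^{L\times L}$, with quadratic form
$$\mathcal Q_\zeta(V)=\langle V^\top,V\rangle+\sum_lV_{l:}F_l(\zeta)V_{l:}^\top .$$
As $\zeta\to\pm\infty$, this operator tends to transposition, which has $L(L+1)/2$ positive and $L(L-1)/2$ negative eigenvalues. Suppose that either count is larger at some real $\zeta_0$ with $|\zeta_0|\ge1$. Then the operator is singular at some real $\zeta$ with $|\zeta|>|\zeta_0|$, and the transfer is unstable. This can happen in two ways.

**Rotation.** Suppose an antisymmetric $\Omega$ satisfies
$$-c:=\sum_l\Omega_{l:}ZA_l^{-1}P\,\Omega_{l:}^\top<0. \tag{3.11}$$
We have $g_{1+h}(a)=1-h/a+O(h^2)$. For symmetric $S$ and real $\gamma$, this gives
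$$\mathcal Q_{1+h}(S+\gamma\Omega)=2\|S\|_F^2+hc\gamma^2+O\big(h\|S\|_F^2+h|\gamma|\|S\|_F+h^2\gamma^2\big).$$
For small $h>0$, the form is positive definite on this space of dimension $L(L+1)/2+1$. Hence there is an eigenvalue $\zeta>1$.

**Oscillation.** Suppose that
$$\frac{1+e^{\tau w_l\theta_+}}{1+e^{\tau w_l\theta_-}}>\kappa_*\qquad\text{for all }l. \tag{3.12}$$
We have $-F_l(-1)=Z\tanh(\tau w_l\Theta/2)P$, which is positive definite by (3.10). Since $1-\tanh(x/2)=2/(1+e^x)$, its eigenvalue on $r_1$ exceeds $1$. Thus $-F_l(-1)\succeq\mu r_1r_1^\top$ for some $\mu>1$ and all $l$.

For $V=\Omega+\gamma r_1r_1^\top$ with any antisymmetric $\Omega$, we have $\|Vr_1\|\ge|\gamma|$. Therefore
$$\mathcal Q_{-1}(V)\le-\|\Omega\|_F^2-(\mu-1)\gamma^2 .$$
The form is negative definite on a space of dimension $L(L-1)/2+1$. Hence there is an eigenvalue $\zeta<-1$.

**Proof of (ii).** All $A_l$ are equal. If the first condition number in $\kappa_\tau$ exceeds $\kappa_*$, then (3.10) gives (3.11) for $\Omega=r_1r_2^\top-r_2r_1^\top$. If the second does, then (3.12) holds.

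**Proof of (i).** Let $\theta_+=1$ and $\theta_-=\epsilon\le1/2$. The ratio in (3.12) is at least $\frac12e^{\tau w_L/2}$. So (3.12) holds for all $\tau\ge\tau_0$, where $\tau_0$ does not depend on $\epsilon$.

For $\tau\le\tau_0$, take a unit vector $y\perp r_1$ and $\Omega=r_1y^\top-yr_1^\top$. Then $\|\Omega\|_F^2=2$ and $\Omega r_1=-y$. By (3.10), the sum in (3.11) equals
$$\sum_l\left[\frac{\|\Omega_{l:}\|^2+\beta y_l^2}{1-e^{-\tau w_l}}-\frac{\beta y_l^2}{1-e^{-\tau w_l\epsilon}}\right]\le\frac1\tau\left[\frac{(2+\beta)\tau_0}{1-e^{-\tau_0w_L}}-\frac{\beta}{w_1\epsilon}\right].$$
A single small $\epsilon$ makes this negative for all $\tau\le\tau_0$.

**Almost every initialization.** If $d<L$, then $Y_t\to0$ is impossible because $C$ has rank $L$. Let $d\ge L$. The polynomial map $X\mapsto Y$ has a derivative onto $\mathcal V$ at the point $P^\top$ padded with zero rows.

The epoch map $X\mapsto X^+$ is analytic, and its derivative at $0$ is $X\mapsto X(I+\tau PC^\top\Theta)$. By (3.10), $C^\top\Theta P=W(Z\Theta P)$ is a product of two positive definite matrices. Its eigenvalues are positive, so this derivative is invertible.

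If $Y_t\to0$, then some $Y_t$ belongs to the null set of Lemma 3(a). By Lemma 3(b), the corresponding $X_0$ lie in a countable union of null sets. ∎

Teachers as in (ii) exist for every $\alpha>0$ and $n\ge2L$. One can take $X_{\mathcal T}=\sqrt w\,(P+\nu Q)^\top$, where $Q^\top Q=I$ and $P^\top Q=0$. So the threshold in Theorem 1 cannot be raised at any epoch length.

The threshold is a worst case over the eigenvectors of $\Theta$. For example, if $\Theta$ preserves the range of $P$, then $Z\varphi(\Theta)P=P^\top\varphi(\Theta)P$. The proof of Theorem 1 then runs as for $\nu=0$ and always gives stability.

**Accumulated centers.** The rotation instability remains if $D_{t+1}$ is the average of $X(s)P$ over epoch $t$. Linearize at a solution $X_*=D_*Z$ with $D_*^\top D_*=W$, and put $\eta=D_*^\top(X-X_*)$ and $V=(D-D_*)^\top D_*$. During an epoch, $\dot\eta=-W(\eta+VZ)\Theta$, and the next $V^\top$ is the average of $\eta P$.

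A mode with multiplier $\zeta$ still satisfies (3.3). In (3.4), $g_\zeta$ is replaced by
$$\zeta^{-1}\Big[1-\frac ax\big(1-g_\zeta(a)\big)\Big]=1-(\zeta-1)\Big(1+\frac1x\Big)+O\big((\zeta-1)^2\big),$$
where $x=\tau w_l\theta$ and $a=1-e^{-x}$ for an eigenvalue $\theta$ of $\Theta$. This function also vanishes as $\zeta\to\infty$, so the rotation argument applies with $1+1/x$ in place of $1/a$. It gives an eigenvalue above $1$ in setting (i) for any fixed $\tau$ and small $\epsilon$. It does the same in setting (ii) for all small $\tau$ when $\theta_+/\theta_->\kappa_*$.

### 3.4 Convergence to the Nyström Approximation

We now take $\Theta=I$ and allow initializations far from the solution. For an invertible $M\in\mathbb R^{d\times d}$ and $T\succ0$, define
$$\Delta(M,T)=\operatorname{tr}(H+H^{-1}-2I),\qquad H=MT^{-1}M^\top .$$
Up to a factor, this is the symmetrized KL divergence between centered Gaussians with covariances $M^\top M$ and $T$.

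**Lemma 4.** *Let $0\prec A\prec I$ and $M'=(I-A)M+AM^{-\top}T$. Then $M'$ is invertible and*
$$\Delta(M',T)\le\big(1-2\lambda_{\min}(A-A^2)\big)\,\Delta(M,T).$$

*Proof.* Put $\bar A=I-A$. Then
$$H':=M'T^{-1}M'^\top=\bar AH\bar A+2A\bar A+AH^{-1}A\succ0 .$$
Let $H''=\bar AH^{-1}\bar A+2A\bar A+AHA$. We have
$$\begin{pmatrix}H'&I\\I&H''\end{pmatrix}=\begin{pmatrix}\bar AH\bar A&\bar A^2\\\bar A^2&\bar AH^{-1}\bar A\end{pmatrix}+2\begin{pmatrix}A\bar A&A\bar A\\A\bar A&A\bar A\end{pmatrix}+\begin{pmatrix}AH^{-1}A&A^2\\A^2&AHA\end{pmatrix}.$$
Each term is positive semidefinite, so $H'^{-1}\preceq H''$ by the Schur complement. With $J=H+H^{-1}-2I\succeq0$, it follows that
$$H'+H'^{-1}-2I\preceq\bar AJ\bar A+AJA .$$
Take traces and use $\bar A^2+A^2=I-2(A-A^2)$. ∎

**Theorem 3.** *Let $\Theta=I$ and $0<\tau<\infty$.*

*(i) If $d\ge L$, then (3.9) holds for every $X_0$ with $\operatorname{rank}D_0=L$.*

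*(ii) If $d<L$ and $W$ has distinct eigenvalues, then $K_t\to CW_d^\dagger C^\top$ for almost every $X_0$.*

*Proof.* In (i), (3.2) shows that the component of $X_t$ orthogonal to the range of $D_0$ never changes. We may therefore assume $d=L$.

In both cases, when $D$ has rank $d$, put $\Sigma=DD^\top$ and $A=I-e^{-\tau\Sigma}$. Solving (3.1) gives $X^+=(I-A)X+A\Sigma^{-1}DC^\top$. Hence
$$D^+=(I-A)D+A\Sigma^{-1}DW,\qquad X^+-D^+Z=(I-A)(X-DZ). \tag{3.13}$$

**The row space.** Write $D=MQ^\top$, with $M$ invertible and $Q^\top Q=I$. Define
$$T=Q^\top WQ,\quad S=M^\top(A^{-1}-I)M,\quad U=(WQ-QT)(T+S)^{-1},\quad B=U^\top U .$$
Then $w_LI\preceq T\preceq w_1I$ and $Q^\top U=0$. Also $0\prec S\preceq I/\tau$, because $A^{-1}-I\preceq(\tau\Sigma)^{-1}$.

The matrix $M'$ of Lemma 4 equals $AM^{-\top}(T+S)$, and (3.13) becomes $D^+=M'(Q+U)^\top$. So the rank remains $d$, and we can take
$$Q^+=(Q+U)(I+B)^{-1/2},\qquad M^+=M'(I+B)^{1/2}.$$
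Since $U^\top WQ=B(T+S)$, we have
$$E:=(Q+U)^\top W(Q+U)=T+B(T+S)+(T+S)B+U^\top WU .$$
Therefore
$$\operatorname{tr}T^+-\operatorname{tr}T=\operatorname{tr}\big[(I+B)^{-1}\big(B(T+2S)+U^\top WU\big)\big]\ge w_L\operatorname{tr}\big[(I+B)^{-1}B\big].$$
As $\operatorname{tr}T_t$ is bounded, we conclude that $\sum_t\|B_t\|<\infty$.

**The scale.** We have $\Delta(M^+,T^+)=\Delta(M',\widehat T)$, where
$$\widehat T=(I+B)^{-1}E(I+B)^{-1}=T+O(\|B\|)$$
is positive definite. Thus $e^{-\epsilon_t}T_t\preceq\widehat T_t\preceq e^{\epsilon_t}T_t$ for a summable sequence $\epsilon_t\ge0$. Write $\Delta_t=\Delta(M_t,T_t)$ and $c_t=2\lambda_{\min}(A_t-A_t^2)$. Lemma 4 gives
$$\Delta_{t+1}+2d\le e^{\epsilon_t}\big[(1-c_t)\Delta_t+2d\big].$$
So $\Delta_t$ is bounded. The singular values of $M_t$ then stay away from $0$ and $\infty$, and the eigenvalues of $A_t$ stay away from $0$ and $1$. Hence $\inf_tc_t>0$, and the same inequality gives $\Delta_t\to0$.

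Put $\Pi_t=Q_tQ_t^\top$. From $\Delta_t\to0$ and (3.13), we obtain
$$G_t-\Pi_tW\Pi_t\to0,\qquad K_t-Z^\top G_tZ\to0. \tag{3.14}$$
For $d=L$, we have $\Pi_t=I$, and (i) follows.

**The limit for $d<L$.** Almost every $D_0$ has rank $d$. Since $U_t\to0$, every limit point of $\Pi_t$ commutes with $W$, and $\Pi_{t+1}-\Pi_t\to0$. There are finitely many such projections, so $\Pi_t$ converges. Thus $G_t$ tends to the diagonal matrix $W_{\mathcal I}$ that keeps the entries of $W$ in a set $\mathcal I$ of $d$ indices.

Let $\phi(x)=(1-e^{-\tau x})/x$, an entire function. By (3.2),
$$D^+=D\,[I+\phi(G)(W-G)] .$$
This map is analytic on $\mathbb R^{d\times L}$, with the invertible derivative $D\mapsto D(I+\tau W)$ at $0$. It induces a smooth map $G\mapsto G^+$ on the manifold of positive semidefinite matrices of rank $d$. On matrices of rank $d$, the map $D\mapsto D^\top D$ is a submersion onto that manifold.

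Suppose $\mathcal I\ne\{1,\dots,d\}$, and choose $j\notin\mathcal I$ and $k\in\mathcal I$ with $w_j>w_k$. Take the fixed point $D$ whose row indexed by $l\in\mathcal I$ has the single nonzero entry $\sqrt{w_l}$ in position $l$. Add $\epsilon$ in position $j$ of the row indexed by $k$. This changes $\Sigma$ by $O(\epsilon^2)$, so by (3.13) the perturbation is multiplied, to first order, by
$$1+(1-e^{-\tau w_k})(w_j/w_k-1)>1 .$$
The induced first-order perturbation of $G$ is nonzero, so $W_{\mathcal I}$ has an expanding direction. By Lemma 3, only a null set of $X_0$ leads to it.

Hence $G_t\to W_d$ for almost every $X_0$, and (3.14) gives $K_t\to Z^\top W_dZ=CW_d^\dagger C^\top$. ∎

The condition $\tau<\infty$ is necessary. If $d=L$ and each epoch minimizes its loss exactly, then $D_{t+1}=D_t^{-\top}W$ and $D_{t+2}=D_t$. The Gram matrix of the centers then oscillates forever unless $G_0=W$.

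### 3.5 Landmark Selection

Theorems 2 and 3 reveal two weaknesses of class centers. They can make the transfer unstable, and they make a narrow student rank directions by $W$ alone.

To see the second effect, place two classes on orthogonal axes with $w_1>w_2$, and let only the second class have within-class variation. The nonzero eigenvalues of $K_{\mathcal T}$ are $w_1$ and $w_2(1+\nu^2)$. By Theorem 3, a student of width one ends with kernel error $w_2(1+\nu^2)$, although error $w_1$ is attainable. The ratio is unbounded as $\nu$ grows.

Both weaknesses can be addressed by averaging the student's features with weights taken from the teacher. Let $\widetilde K=CW^{-1}C^\top$.

> **Algorithm 1: KDA with teacher-weighted landmark points**
>
> 1. Compute an orthonormal basis $P'\in\mathbb R^{n\times L}$ of the range of $C$.
> 2. Set $C'=CW^{-1}(C^\top P')$.
> 3. In each epoch, freeze $D_t=X_tP'$ and train on $\frac12\|X^\top D_t-C'\|_F^2$.

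**Corollary 1.** *Algorithm 1 is stable for every teacher, every $\Theta\succ0$ and every $\tau>0$, with the limit (3.9). If $\Theta=I$, $d<L$ and the nonzero eigenvalues of $\widetilde K$ are distinct, then $K_t$ converges to the best rank-$d$ approximation of $\widetilde K$ for almost every $X_0$.*

*Proof.* The algorithm is (3.1) for the kernel $\widetilde K$ and the matrix $P'$. With $W'=P'^\top\widetilde KP'\succ0$, we have $\widetilde K=P'W'P'^\top$ and $C'=P'W'$. Hence $Z'=P'^\top$ and $\alpha'=0$. Moreover, $C'W'^{-1}C'^\top=\widetilde K$ and $C'(W'_d)^\dagger C'^\top=P'W'_dP'^\top$. Apply Theorems 1 and 3. ∎

The first two steps cost $O(nL^2)$ once. Computing the landmark points costs $O(ndL)$ per epoch, which is the cost of evaluating the loss.

### 3.6 Connection to Conventional KD

As observed in [3], matching logits amounts to using one-hot landmark points. These never move, so the flow is $\dot X=-(X-X_{\mathcal T})\Theta$, which converges for every $\Theta\succ0$. Class centers adapt to the student, and this adds the feedback term $(\eta P)^\top Z$ to $\mathcal L$. The term is self-adjoint exactly when $\alpha=0$. Thus within-class variation, which enters the approximation bound of [3], also controls the stability of their algorithm.

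## 4 Examples

We illustrate the results on four examples in two classes. All values below follow from the formulas of Section 3. Let
$$X_{\mathcal T}=\begin{pmatrix}7&1&0&0\\0&0&7&1\end{pmatrix}.$$
The classes are orthogonal, the Nyström approximation is exact, and $W=32I$ satisfies the eigenvalue assumption of [3]. We have $\nu=3/4$ and $\kappa_*=9$. The students of Theorem 2(ii) have $\Theta=\operatorname{diag}(\Theta_0,\Theta_0)$, where the smaller eigenvalue of $\Theta_0$ belongs to $(-1,2)^\top$.

### 4.1 Effect of Epoch Length

Put $x=32\tau$. If $\Theta_0$ has eigenvalues $1$ and $\kappa>1$, then
$$\kappa_\tau=\max\left\{\frac{1-e^{-\kappa x}}{1-e^{-x}},\ \frac{1+e^{\kappa x}}{1+e^{x}}\right\}.$$
The first ratio decreases with $x$ and the second increases. Theorems 1 and 2 give the following ranges, with rounded endpoints.

| $\Theta_0$ | $\kappa$ | Stable | Unstable |
|---|---|---|---|
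| $\begin{pmatrix}9&4\\4&3\end{pmatrix}$ | 11 | $0.042<x<0.271$ | $x<0.042$ or $x>0.271$ |
| $\begin{pmatrix}25&12\\12&7\end{pmatrix}$ | 31 | never | all $x>0$ |

For the second row, both ratios exceed $9$ at $x=0.1$. The first row shows that recomputing the centers too often can fail, just as recomputing them too rarely can.

### 4.2 A Rotating Student

In the limit of continuous recomputation, the flow is $\dot X=-XP(P^\top X^\top X-C^\top)\Theta$. Identify $\mathbb R^2$ with $\mathbb C$. Let the first class have features $\xi\in\mathbb C^{1\times2}$ and the second $\mathrm i\xi$. With $p=(1,1)^\top/\sqrt2$, $z=(7,1)/\sqrt{32}$ and $c=\xi p$, the flow becomes
$$\dot\xi=-c\,(\bar c\,\xi-32z)\,\Theta_0 .$$
Put $\gamma=z\Theta_0p/\operatorname{tr}\Theta_0$, which equals $49/48$ and $139/128$ for the two students. Let $\omega^2=(1-1/\gamma)\det\Theta_0$. The inversion formula for $2\times2$ matrices gives $z\Theta_0(\mathrm i\omega I+\Theta_0)^{-1}p=\gamma$. Substitution then shows that
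$$\xi(s)=\sqrt{32/\gamma}\;e^{32\mathrm i\gamma\omega s}\,z\Theta_0(\mathrm i\omega I+\Theta_0)^{-1}$$
is an exact solution. Its features rotate forever. Its kernel matrix is constant, with $G=\gamma W\ne W$, so the training loss stays at a positive value although the student could represent the teacher exactly.

## 5 Conclusions

In this work, we study the alternation between training and landmark computation in full kernel matrix transfer. Its local stability has a sharp threshold, set by the teacher's within-class variation and the conditioning of the student. With unconstrained features it converges globally, and its limit is given by the Nyström approximation. Teacher-weighted landmark points keep the target kernel and are always locally stable.

Our analysis assumes a fixed tangent kernel and the distillation loss alone, and we have not measured how often the instability occurs in trained networks. The effect of cross entropy and global convergence for a general tangent kernel below the threshold remain open.
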